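\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}_m}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\slope}{\mathrm{slope}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\step}[1]{\par\medskip\noindent\underline{\textit{#1}}\,:\ }

\title{A Nearly Logarithmic Threshold for Dual LMI Rank and for the
Dimension of Destabilizing Nonlinearities in Gaussian Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
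\maketitle

\begin{abstract}
This paper studies the rank of the dual solutions that appear when the static
O'Shea-Zames-Falb test for absolute stability fails. We consider $m$ copies of
a stable, strictly proper, scalar discrete-time plant of $H_\infty$ norm
$\gamma$, coupled by independent centered Gaussian weights of variance $1/m$,
with a repeated nonlinearity of slope in $[0,1]$. For $1/\sqrt2<\gamma<1$, with
probability tending to one, the dual linear matrix inequality (LMI) is feasible
and the least rank of its solutions is $\log m$, up to a power of $\log\log m$.
The same law holds for the least dimension in which a gradient nonlinearity
destabilizes the network. The lower bounds come from a small-gain theorem for
identical nonlinear nodes with a strict incremental dissipation inequality and
i.i.d.\ sub-Gaussian weights: if nodes exchange at most
$\log m/(\log\log m)^{16}$ real numbers per step, then the limiting norm $2$ of
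the coupling can be replaced by its limiting spectral radius $1$.
\end{abstract}

%======================================================================
\section{Introduction}

Neural networks and large interconnected systems can often be written as a
linear system in feedback with many copies of one slope-restricted
nonlinearity. The standard way to certify their absolute stability combines
integral quadratic constraints \citep{MR97} with O'Shea-Zames-Falb (OZF)
multipliers \citep{OS67,ZF68,FS17}. The outcome is a linear matrix inequality
(LMI) that is sufficient for stability.

\citet{G24,G25} proposed to read instability from the dual of this LMI. In
discrete time, they showed that a dual solution of rank one, subject to a sign
condition, yields a destabilizing nonlinearity and a nonzero equilibrium. This
leaves open how large the rank has to be. The question has a dynamical meaning,
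since a solution of rank $d$ describes a nonlinearity acting on $\R^d$
(Proposition~\ref{prop:rank}). For single-input single-output plants, the
dynamic OZF test is exact when gradient nonlinearities of all dimensions are
admitted \citep{KS24}, and it is not exact for $d=1$ \citep{Kh26}. We ask in
which dimension the failure of the test starts to signal a real instability.

We answer this question, up to factors of $\log\log m$, for networks of $m$
identical, stable, strictly proper, scalar plants of $H_\infty$ norm $\gamma$.
The weights are i.i.d.\ and centered, with variance $1/m$, and the slopes lie
in $[0,1]$. Each of the following results holds with probability tending to one
as $m\to\infty$.
\begin{enumerate}
\item[1)] For Gaussian weights and $1/\sqrt2<\gamma<1$, the least rank of a
dual solution lies between $\log m/(\log\log m)^{16}$ and a constant times
$\log m$. For $\gamma<1/\sqrt2$ the dual is infeasible, and for $\gamma>1$ it
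has a solution of rank at most two (Theorem~\ref{thm:main}).
\item[2)] For Gaussian weights and $1/\sqrt2<\gamma<1$, the least dimension of
a destabilizing time-invariant gradient nonlinearity obeys the same two bounds.
Below this range of dimensions, the critical gain is the one predicted by
linear feedback, as in the Kalman conjecture. Above it, the critical gain is
the one certified by the OZF LMI.
\item[3)] The lower bounds require neither Gaussian weights nor the Lur'e
structure. They follow from a small-gain theorem that holds for sub-Gaussian
weights, simultaneously for all nonlinear, time-varying nodes that satisfy a
strict incremental dissipation inequality with a given margin and exchange at
most $\log m/(\log\log m)^{16}$ real numbers per step. All nodes must be
identical, but their state space is arbitrary (Theorem~\ref{thm:smallgain}).
\end{enumerate}

The threshold at spectral radius one goes back to the linear analysis of
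\citet{May72} and the mean-field analysis of \citet{SCS88}. \citet{ZMW12}
quantified the gap between the norm condition and the spectral radius condition
for random reservoirs. Equilibria of networks with a given scalar activation
have been counted by the Kac-Rice formula; see \citet{WT13} and, more recently,
\citet{Eq26}. In our problem, both the initial state and the nonlinearity may
be chosen after the weights are known. Estimates at a state that is independent
of the weights are then not enough, and neither is the exclusion of equilibria.
We are not aware of earlier bounds on the dual rank for random systems, or of
earlier work on the dependence of their stability threshold on the dimension of
the nonlinearity.

Several ingredients are borrowed. The link between rank and dimension is
familiar from convex interpolation \citep{THG17,KS24}. The upper bounds use the
random projection idea of \citet{JL84}, which also underlies approximate rank
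reduction for semidefinite programs \citep{SYZ08}. For the lower bounds we use
the method of types \citep{Cs98}, in the spirit of the entropy inequalities of
\citet{BS19}, and a deflated fixed-point iteration that resembles the recursive
projection method of \citet{SK93}. The main new step is to run this iteration
at many precisions and to prove that the number of deflated directions must
grow geometrically from one precision to the next.

\medskip\noindent
Notation: We write $\|\cdot\|$ for the Euclidean norm and the induced matrix
norm, $\|\cdot\|_F$ for the Frobenius norm, and $\one$ for the all-ones vector.
For a matrix $X$ with $m$ rows, $X_i$ is its $i$-th row and
$|X|:=\|X\|_F/\sqrt m$. Thus $|XE|\le|X|\,\|E\|$. A map $\Psi:\R^N\to\R^N$ acts
on $m\times N$ matrices row by row. The set $\mathbb{Z}^m$ consists of the real
$m\times m$ matrices with nonpositive off-diagonal entries, and
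$\mathbb{Z}^m_0$ of those that also have zero diagonal. Throughout,
\[
\ell:=\log\log m .
\]

%======================================================================
\section{Basics on Random Networks and Dual LMIs}

\subsection{Randomly Coupled Feedback Systems}

Let $W\in\R^{m\times m}$ be such that the entries of $\sqrt m\,W$ are
independent copies of a fixed sub-Gaussian random variable of mean zero and
variance one. We call $W$ Gaussian if this variable is standard normal.

Let $G(\zeta)=C_0(\zeta I-A_0)^{-1}B_0$ be a scalar transfer function, where
$A_0\in\R^{n\times n}$ is Schur stable. Put $\gamma:=\|G\|_\infty$ and
\[
A:=I_m\otimes A_0,\qquad B:=I_m\otimes B_0,\qquad C:=W\otimes C_0 .
\]
For $d\ge1$ and $\phi:\R^d\to\R^d$, we consider the feedback system
\begin{equation}\label{eq:sys}
\Sigma_d:\quad x(k+1)=Ax(k)+Bw(k),\qquad z(k)=Cx(k),\qquad w(k)=\phi(z(k)),
\end{equation}
where $x(k)\in\R^{mn\times d}$ and $z(k),w(k)\in\R^{m\times d}$.

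\begin{defn}
The class $\slope_d[0,1]$ consists of the $1$-Lipschitz maps
$\phi:\R^d\to\R^d$ with $\phi(0)=0$ that are gradients of convex functions.
The system $\Sigma_d$ is \emph{absolutely stable} if its origin is globally
asymptotically stable for every $\phi\in\slope_d[0,1]$.
\end{defn}

For $d=1$ this is the setting of \citet{G25}, without feedthrough. In every
dimension, the members of the class satisfy the cocoercivity inequality
$\langle\phi(z),z-\phi(z)\rangle\ge0$.

\subsection{The Static OZF LMI and Its Dual}

For the matrices above, the two problems of \citet{G25} read as follows.

\medskip\noindent\textbf{Primal LMI.}
Find $P\succ0$ and $M\in\mathbb{Z}^m$ with $M\one\ge0$ and $\one^TM\ge0$ such
that
\begin{equation}\label{eq:primal}
\begin{bmatrix}A^TPA-P&A^TPB+C^TM\\ B^TPA+M^TC&B^TPB-M-M^T\end{bmatrix}\prec0 .
\end{equation}

\noindent\textbf{Dual LMI.}
Find a nonzero $H\succeq0$ of size $mn+m$, vectors $f,g\in\R^m_+$, and
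$X\in\mathbb{Z}_0^m$ such that
\begin{equation}\label{eq:dual}
\begin{bmatrix}A&B\end{bmatrix}H\begin{bmatrix}A&B\end{bmatrix}^T=H_{11},
\qquad
\begin{bmatrix}0&I_m\end{bmatrix}H\begin{bmatrix}C^T\\-I_m\end{bmatrix}
=\one f^T+g\one^T+X .
\end{equation}
Here $H_{11}$ is the leading $mn\times mn$ block of $H$. Exactly one of the two
problems is feasible.

\subsection{Construction of Nonlinearities from Dual Solutions of Any Rank}

The next lemma is a form of the classical interpolation of a convex function by
a maximum of affine functions.

\begin{lem}\label{lem:interp}
Let $w_\alpha,u_\alpha\in\R^d$ and $f_\alpha,g_\alpha\ge0$ be finite families
such that $\langle w_\alpha,u_\beta\rangle\le g_\alpha+f_\beta$ for all
$\alpha,\beta$, with equality for $\alpha=\beta$. Then some
$\phi\in\slope_d[0,1]$ satisfies $\phi(w_\alpha+u_\alpha)=w_\alpha$ for all
$\alpha$.
\end{lem}

\begin{proof}
Define
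\[
h(w):=\max\Big\{0,\ \max_\beta\big(\langle w,u_\beta\rangle-f_\beta\big)\Big\},
\qquad
\phi(z):=\arg\min_w\Big\{h(w)+\tfrac12\|w-z\|^2\Big\}.
\]
As a proximal map, $\phi$ is $1$-Lipschitz and is the gradient of a convex
function \citep{Mo65}. Since $h\ge0=h(0)$, we have $\phi(0)=0$. By assumption,
$h(w_\alpha)=g_\alpha=\langle w_\alpha,u_\alpha\rangle-f_\alpha$. Hence
$u_\alpha\in\partial h(w_\alpha)$, which is equivalent to
$\phi(w_\alpha+u_\alpha)=w_\alpha$.
\end{proof}

\begin{prop}\label{prop:rank}
If \eqref{eq:dual} has a solution $H$ of rank $d$, then there are
$\phi_k\in\slope_d[0,1]$, $k\ge0$, such that \eqref{eq:sys} with
$w(k)=\phi_k(z(k))$ has a trajectory for which $\|x(k)\|_F$ is constant and
nonzero.
\end{prop}

\begin{proof}
Write $H=\left[\begin{smallmatrix}h_1\\h_2\end{smallmatrix}\right]
\left[\begin{smallmatrix}h_1\\h_2\end{smallmatrix}\right]^T$ with
$h_1\in\R^{mn\times d}$ and $h_2\in\R^{m\times d}$. By the second equation of
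\eqref{eq:dual}, Lemma~\ref{lem:interp} applies to the rows of $h_2$ and
$Ch_1-h_2$. It gives $\phi\in\slope_d[0,1]$ with $\phi(Ch_1)=h_2$. In
particular, $h_1=0$ would imply $H=0$. By the first equation,
$Ah_1+Bh_2=h_1U$ for an orthogonal matrix $U$. Then $x(k)=h_1U^k$ is a
trajectory for $\phi_k(z):=\phi(zU^{-k})U^k$.
\end{proof}

\subsection{Basic Results on Random Matrices}

We use four standard facts. The constants in (F1) and (F2) depend only on the
law of the entries.
\begin{enumerate}
\item[(F1)] There is $c_0$ such that $\|W\|\le c_0$ with probability at least
$1-2e^{-m}$ \citep{Ve18}.
\item[(F2)] (Hanson-Wright inequality; \citealp{RV13}.) There are $b_1,b_2>0$
such that, for a row $\xi$ of $\sqrt m\,W$, a fixed real matrix $\Omega$, and
$|\lambda|\,\|\Omega\|\le b_1$,
\[
\E\exp\big(\lambda(\xi\Omega\xi^T-\trace\Omega)\big)
\le\exp\big(b_2\lambda^2\|\Omega\|_F^2\big).
\]
\item[(F3)] Let $W$ be Gaussian. For fixed $\vartheta$, the matrix
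$(e^{\iu\vartheta}W+e^{-\iu\vartheta}W^T)/2$ is a Wigner matrix with
off-diagonal variance $1/(2m)$. In probability, its spectral distribution tends
to the semicircle law on $[-\sqrt2,\sqrt2]$ and its largest eigenvalue tends to
$\sqrt2$ \citep{BS10}. By (F1) and a finite net of angles, the numerical radius
$\max\{|v^*Wv|:v\in\mathbb{C}^m,\ \|v\|=1\}$ also tends to $\sqrt2$.
\item[(F4)] (Circular law; \citealp{TV10}.) Any fixed nonempty open subset of
the unit disc contains an eigenvalue of $W$ with probability tending to one.
\end{enumerate}

%======================================================================
\section{Stability Analysis Below the Logarithmic Dimension}

\subsection{A Small-Gain Theorem for Nonlinear Nodes}

In this section the nodes are general nonlinear systems:
\begin{equation}\label{eq:net}
\begin{gathered}
x_i(k+1)=F_k(x_i(k),u_i(k)),\qquad y_i(k)=J_k(x_i(k),u_i(k)),\\
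u_i(k)=\sum_{j=1}^mW_{ij}\,y_j(k)\qquad(i=1,\dots,m).
\end{gathered}
\end{equation}
The signals $u_i(k)$ and $y_i(k)$ lie in $\R^d$. The states lie in an arbitrary
set with a distinguished point $0$, and $F_k(0,0)=0$, $J_k(0,0)=0$. We call the
node \emph{$\rho$-contractive} if there is a function $S\ge0$ with $S(0,0)=0$
such that, for all arguments and all $k$,
\begin{equation}\label{eq:diss}
S\big(F_k(x,u),F_k(x',u')\big)+\|J_k(x,u)-J_k(x',u')\|^2
\le\rho^2\big(S(x,x')+\|u-u'\|^2\big).
\end{equation}
Such a node has incremental gain at most $\rho$. The classical small-gain
theorem asks for $\rho\|W\|<1$, which for large $m$ means $\rho<1/2$. The next
theorem asks only for $\rho<1$.

\begin{thm}\label{thm:smallgain}
Fix $0<\rho<\theta<1$. There are $c,c'>0$ such that, for all large $m$, the
following holds with probability at least $1-e^{-cm}$. For every
$d\le\ell^{-16}\log m$, every $\rho$-contractive node, and every solution of
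\eqref{eq:net}, the energy $\cE(k):=\sum_iS(x_i(k),0)$ satisfies
\[
\cE(k)\le\exp(c'\ell^5)\,\theta^{2k}\,\cE(0)\qquad(k\ge0).
\]
\end{thm}

The node and the initial state may depend on $W$. We deduce the theorem from a
static estimate.

\begin{thm}\label{thm:static}
Fix $0<\rho<1$. There are $c_1,c_2>0$ such that, for all large $m$, the
following holds with probability at least $1-e^{-c_1m}$. For every
$N\le\ell^{-10}\log m$, every $\rho$-Lipschitz map $\Psi:\R^N\to\R^N$ with
$\Psi(0)=0$, and every $Z\in\R^{m\times N}$,
\begin{equation}\label{eq:static}
|Z|\le\exp(c_2\ell^5)\,|Z-W\Psi(Z)| .
\end{equation}
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:smallgain}]
Assume $\|W\|\le c_0$ and the conclusion of Theorem~\ref{thm:static}. Put
$K:=\lfloor\ell^6\rfloor$ and $N:=dK\le\ell^{-10}\log m$. Write
$\tilde u(k):=\rho^{-k}u(k)$ and $\tilde y(k):=\rho^{-k}y(k)$. For two
trajectories of one node, we multiply \eqref{eq:diss} at time $t$ by
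$\rho^{-2t-2}$ and sum over $t<k$. This gives
\begin{equation}\label{eq:sum}
\rho^{-2k}S(x(k),x'(k))+\rho^{-2}\sum_{t<k}\|\tilde y(t)-\tilde y'(t)\|^2
\le S(x(0),x'(0))+\sum_{t<k}\|\tilde u(t)-\tilde u'(t)\|^2 .
\end{equation}
Let $\Psi:\R^N\to\R^N$ send $(\tilde u(t))_{t<K}$ to $(\tilde y(t))_{t<K}$ for
the initial state $0$. Then $\Psi(0)=0$, and $\Psi$ is $\rho$-Lipschitz by
\eqref{eq:sum}.

Given a solution of \eqref{eq:net}, let $Z$ and $Y$ have the rows
$(\tilde u_i(t))_{t<K}$ and $(\tilde y_i(t))_{t<K}$, so that $Z=WY$. Applying
\eqref{eq:sum} to the initial states $x_i(0)$ and $0$ under the same input, we
get $m|Y-\Psi(Z)|^2\le\cE(0)$. Hence \eqref{eq:static} gives
$m|Z|^2\le c_0^2\exp(2c_2\ell^5)\cE(0)$. Comparison with the zero trajectory in
\eqref{eq:sum} now yields
\[
\cE(k)\le\big(1+c_0^2\exp(2c_2\ell^5)\big)\rho^{2k}\cE(0)\qquad(0\le k\le K).
\]
Since $K/\ell^5\to\infty$, we have $\cE(K)\le\theta^{2K}\cE(0)$ for large $m$.
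A time shift of a $\rho$-contractive node is $\rho$-contractive, so both
estimates apply on each of the successive intervals of length $K$. The claim
follows.
\end{proof}

\subsection{Counting Self-Consistent Words}

For a fixed vector $v$, the norm $|Wv|$ is close to $|v|$ with high
probability. The next lemma extends this to vectors that are computed from the
rounded values of $WY$, provided that $Y$ itself is computed from the same
rounded values.

\begin{lem}\label{lem:count}
For each $\tau>0$ there is $c_\tau>0$ with the following property. Let $\cA$ be
a finite set, let $Q:\R^q\to\cA$ be measurable, and let
\[
\cA^m\ni\ba\longmapsto\big(Y(\ba),V(\ba)\big)\in\R^{m\times q}\times\R^{m\times k}
\]
be any map that does not depend on $W$. Then the probability that some
$\ba\in\cA^m$ satisfies
\begin{equation}\label{eq:event}
Q(W_iY(\ba))=\ba_i\ \ (i=1,\dots,m),\qquad\|V(\ba)\|\le2\sqrt m,\qquad
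|WV(\ba)|^2\ge|V(\ba)|^2+\tau k
\end{equation}
is at most $(m+1)^{\#\cA}\exp(-c_\tau km)$.
\end{lem}

\begin{proof}
Fix $\ba$ with $\|V(\ba)\|\le2\sqrt m$, and abbreviate $Y=Y(\ba)$ and
$V=V(\ba)$. For $0<\lambda\le b_1/4$, define a measure on $\cA$ by
\[
\mu(a):=\E\Big[\mathbf{1}\{Q(W_1Y)=a\}
\exp\big(\lambda(\|W_1V\|^2-|V|^2)\big)\Big].
\]
The matrix $\Omega=VV^T/m$ has trace $|V|^2$, norm at most $4$, and rank at
most $k$. By (F2), the total mass of $\mu$ is at most $\exp(16b_2\lambda^2k)$.

Let $\nu_\ba$ be the empirical distribution of the letters of $\ba$. It
maximizes $\prod_i\nu(\ba_i)$ over all probability measures $\nu$ on $\cA$.
Since the rows of $W$ are i.i.d., Markov's inequality bounds the probability of
\eqref{eq:event} for this $\ba$ by
\[
e^{-\lambda\tau km}\prod_{i=1}^m\mu(\ba_i)
\le e^{-(\lambda\tau-16b_2\lambda^2)km}\prod_{i=1}^m\nu_\ba(\ba_i).
\]
Choose $\lambda$ so that $c_\tau:=\lambda\tau-16b_2\lambda^2>0$. The sum of
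$\prod_i\nu_\ba(\ba_i)$ over the words with a given empirical distribution is
at most one, and there are at most $(m+1)^{\#\cA}$ such distributions.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:static}}

The plan is as follows. If $Z\approx W\Psi(Z)$, then $W$ expands a column of
$Y=\Psi(Z)$. We try to recover $Y$ from a rounded copy of $WY$ by fixed-point
iteration, deflating each expanded direction that we meet. We repeat this at
finer and finer precisions. The directions met at coarse precisions can be
recomputed from data at a finer precision, so only the new ones have to be
described. By Lemma~\ref{lem:count}, the new directions must be numerous
compared with the old ones. Their total number then grows geometrically, which
is impossible.

\step{Step 1 (Parameters)}
By padding with zeros, we may take $N=\lfloor\ell^{-10}\log m\rfloor$. Fix
$s>1$ with $s\rho<1$. Put $\eta:=2^{-\lceil12\ell\rceil}$, let $T\ge2$ be the
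least integer with $(s\rho)^{T-1}\le\eta^2$, and define
\[
L:=\lceil c_3\ell^3\rceil,\qquad\delta_l:=\eta^{9Tl},\qquad
\varepsilon:=\delta_{L+1}.
\]
The constant $c_3$ is chosen in Step~7. As $m\to\infty$,
\begin{equation}\label{eq:sizes}
\eta\le(\log m)^{-8},\quad T=O(\ell),\quad\log\frac1\varepsilon=O(\ell^5),\quad
N(LT+1)\log\frac1\varepsilon=o(\log m).
\end{equation}
In particular, $1/\varepsilon=m^{o(1)}$ and $N(LT+1)\le\log m$. All estimates
below are for large $m$ and are uniform in $W$, $\Psi$ and $Z$.

Suppose that $\|W\|\le c_0$ and that
\begin{equation}\label{eq:bad}
|Z-W\Psi(Z)|<\varepsilon|Z|
\end{equation}
for some admissible $\Psi$ and $Z$. By (F1) and \eqref{eq:sizes}, it suffices
to show that $W$ then belongs to a fixed event of exponentially small
probability.

\step{Step 2 (Reduction to finitely many maps)}
The class of maps is invariant under $\Psi\mapsto\Psi(\lambda\,\cdot)/\lambda$,
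so we may assume $|Z|=1$. The rows of $Z$ then have norm at most $\sqrt m$.

For each integer $0\le j\le\log_2m$, fix a $2^j\varepsilon$-net of the ball of
radius $2^j$ in $\R^N$ with at most $(3/\varepsilon)^N$ points. For every point
of this net, record a nearest net point to its image under $\Psi$. Two
admissible maps with the same records differ by at most
$8\varepsilon\max\{1,\|z\|\}$ at each $z$ with $\|z\|\le\sqrt m$. Let
$\mathcal N$ contain one admissible map for each collection of records that
occurs. This set does not depend on $W$, and $\log\#\mathcal N=m^{o(1)}$ by
\eqref{eq:sizes}.

We replace $\Psi$ by its representative in $\mathcal N$ and put $Y:=\Psi(Z)$.
Then $|Z-WY|\le(1+16c_0)\varepsilon\le\eta^2\delta_L$, and hence
\begin{equation}\label{eq:Y}
|Y|\le\rho,\qquad|WY|\ge1-\eta,\qquad|\Psi(WY)-Y|\le\eta^2\delta_L .
\end{equation}
Some column $y$ of $Y$ therefore satisfies
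$|Wy|^2-s^2|y|^2\ge(1-s^2\rho^2)/(2N)$. It follows that $|y|\ge\eta$, and that
$V_0:=y/|y|$ satisfies $|WV_0|>s$.

\step{Step 3 (Rounding)}
Let $\delta\in[\varepsilon,1]$ be a power of two, and let
$\sigma\in\{0,1/m,\dots,(m-1)/m\}$. We write $[x]_{\delta,\sigma}$ for the
largest point of the grid $\sigma+\delta\mathbb{Z}$ that does not exceed $x$,
and we apply this operation to matrices entrywise. Call $x$ \emph{critical} if
its distance from the grid is at most $\sqrt\eta\,\delta$.

Since $\sqrt\eta\,\delta\ge1/m$, a given $x$ is critical for at most a fraction
$3\sqrt\eta$ of the shifts $\sigma$. By averaging, we can fix $\sigma$ so that,
for every $l\le L$, at most $3\sqrt\eta\,NLm$ entries of $WY$ are critical for
$(\delta_l,\sigma)$. Put
\[
O_l:=[WY]_{\delta_l,\sigma}\qquad(1\le l\le L).
\]
The grids are nested, so $O_l$ determines $O_1,\dots,O_{l-1}$. By \eqref{eq:Y},
\begin{equation}\label{eq:proxy}
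|\Psi(O_l)-Y|\le2\sqrt N\,\delta_l .
\end{equation}

\step{Step 4 (A deflated iteration)}
In this step, orthonormality refers to the norm $|\cdot|$ on $\R^m$. For
$j=1,\dots,LT$ we construct $Z_j,Y_j\in\R^{m\times N}$ and a matrix $V_j$ with
orthonormal columns. Let $\Pi_j:=V_jV_j^T/m$. Write $j=(p-1)T+t$ with
$1\le t\le T$, and call $p$ the \emph{level} of $j$. Set
\[
Z_j:=\begin{cases}O_p&(t=1),\\ WY_{j-1}&(t>1),\end{cases}\qquad
D_j:=\Psi(Z_j)-Y,\qquad R_j:=(I-\Pi_{j-1})D_j .
\]
Let $\mathcal S_j$ be the span of the left singular vectors of $R_j/\sqrt m$
whose singular values are at least $\eta^2\delta_p$. Choose an orthonormal
basis of $\mathcal S_j$ that diagonalizes the quadratic form $|Wv|^2$. We
obtain $V_j$ by appending to $V_{j-1}$ the basis vectors $v$ with $|Wv|>s$.
There are at most $N$ of them. Finally, put
\[
Y_j:=Y+(I-\Pi_j)D_j .
\]

The matrix $Y_j-Y=(I-\Pi_j)R_j$ is a sum of two terms. The first has norm at
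most $|D_j|$, and its columns lie in the span of the basis vectors that were
not appended. On this span, $|Wv|\le s|v|$. The second comes from the small
singular values and has norm at most $\sqrt N\eta^2\delta_p$. By \eqref{eq:Y},
for $t<T$,
\[
|D_{j+1}|\le\rho\,|W(Y_j-Y)|+\eta^2\delta_L
\le s\rho\,|D_j|+(c_0+1)\sqrt N\eta^2\delta_p .
\]
Together with \eqref{eq:proxy} and the choice of $T$, this gives
\begin{equation}\label{eq:conv}
|D_j|=O(\sqrt N\delta_p),\qquad
|Y_{pT}-Y|\le|D_{pT}|=O(\sqrt N\eta^2\delta_p)\le\tfrac12\eta\delta_p .
\end{equation}

The construction can be written as the recursion
\begin{equation}\label{eq:rec}
V_j=\big[\,V_{j-1},\ \ (\Psi(Z_j)-Y-V_{j-1}E_j)\Lambda_j\,\big],\qquad
Y_j=\Psi(Z_j)-V_jE_j' .
\end{equation}
Here $E_j:=V_{j-1}^TD_j/m$ and $E'_j:=V_j^TD_j/m$, while $\Lambda_j$ expresses
the appended vectors through the columns of $R_j$. These matrices have at most
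$\log m$ rows and columns. By \eqref{eq:conv} and the definition of
$\mathcal S_j$, we can choose $\Lambda_j$ so that
\begin{equation}\label{eq:coef}
\|E_j\|,\ \|E'_j\|=O(\sqrt N\delta_p),\qquad
\|\Lambda_j\|\le(\eta^2\delta_p)^{-1}.
\end{equation}
Let $k_l$ be the number of columns of $V_{lT}$. Then
\begin{equation}\label{eq:kupper}
1=k_0\le k_1\le\dots\le k_L\le1+NLT\le\log m .
\end{equation}

\step{Step 5 (Reconstruction from rounded data)}
Fix a level $1\le l\le L$. Put $\alpha_p:=\delta_l/\delta_p$ for $p<l$, and
$\alpha_l:=\eta^{5T}$. For $j=(p-1)T+t\le lT$, define
\[
e_j:=\eta^{-4t}\alpha_p,\qquad r_j:=\eta^{-1}e_j\delta_p .
\]
Each $r_j$ is a power of two in $[\varepsilon,1]$. Let $q:=N(lT+1)$ and
\[
\bY:=[\,Y,\ Y_1,\dots,Y_{lT}\,],\qquad
\mathbf O:=\big[\,O_l,\ [WY_1]_{r_1,\sigma'},\dots,
[WY_{lT}]_{r_{lT},\sigma'}\big].
\]
Both matrices are of size $m\times q$, and $\mathbf O$ is a rounded copy of
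$W\bY$. As in Step~3, we choose $\sigma'$ so that the blocks $WY_j$ contain at
most $3\sqrt\eta\,qm$ critical entries in total.

We reconstruct $\bY$ from $\mathbf O$ and the following data, without using
$W$.
\begin{enumerate}
\item[(a)] The map $\Psi\in\mathcal N$; the values $l,\sigma,\sigma'$; the index
of the column $y$; and $1/|y|$ and the matrices $E_j,E_j',\Lambda_j$ for
$j\le lT$, with entries rounded to multiples of $1/m$.
\item[(b)] For each of the $k_l-k_{l-1}$ vectors appended at level $l$, a
nearest point of a fixed $(\alpha_l/\sqrt N)$-net of the sphere $\{|v|=1\}$.
This net has at most $(3\sqrt N/\alpha_l)^m$ points.
\end{enumerate}
We evaluate $V_0=y/|y|$ and the recursion \eqref{eq:rec} with the rounded
coefficients and three substitutions. First, $Y$ is replaced by $\Psi(O_l)$.
Second, for $t>1$, $Z_j$ is replaced by the block
$[WY_{j-1}]_{r_{j-1},\sigma'}$ of $\mathbf O$; for $t=1$, $Z_j=O_p$ is known
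exactly. Third, the vectors appended at level $l$ are taken from (b). We denote
the resulting matrices by $\hat Z_j,\hat V_j,\hat Y_j$ and claim that
\begin{equation}\label{eq:err}
|\hat V_j-V_j|\le e_j,\qquad|\hat Y_j-Y_j|\le e_j\delta_p=\eta r_j
\qquad(1\le j\le lT).
\end{equation}

We argue by induction on $j$. Put $e:=\eta^4e_j\ge\alpha_p$. Before step $j$ we
have
\[
|\hat V_{j-1}-V_{j-1}|\le e,\qquad
|\hat Z_j-Z_j|\le\sqrt N\eta^{-1}e\,\delta_p .
\]
For $t>1$ this holds because $e=e_{j-1}$. For $t=1$ and $p>1$ it holds because
$\eta^{-4T}\alpha_{p-1}\le\alpha_p$. For $j=1$ it holds because
\eqref{eq:proxy} gives $|\hat V_0-V_0|\le3\sqrt N\delta_l/\eta\le\alpha_1$.

Rounding the coefficients changes the outcome of a step by $m^{-1+o(1)}$, which
is negligible compared with $e\delta_p\ge\varepsilon$. If $p<l$, then
$\delta_l\le e\delta_p$. By \eqref{eq:proxy} and \eqref{eq:coef}, the appended
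columns then have a total error of at most
\[
(\eta^2\delta_p)^{-1}\,
O\big(\sqrt N\eta^{-1}e\delta_p+\sqrt N\delta_l+\sqrt N e\delta_p\big)
=O(\sqrt N\eta^{-3}e).
\]
If $p=l$, their total error is at most $\alpha_l\le e$. In both cases
$|\hat V_j-V_j|=O(\sqrt N\eta^{-3}e)$, and the second equation of
\eqref{eq:rec} gives $|\hat Y_j-Y_j|=O(N\eta^{-3}e\delta_p)$. Since
$N\eta\to0$, this proves \eqref{eq:err}.

Now $e_{lT}=\eta^T\le\eta^2$. Hence \eqref{eq:conv} and \eqref{eq:err} give
$|\hat Y_{lT}-Y|\le\eta\delta_l$. Define
\[
\hat\bY:=[\,\hat Y_{lT},\ \hat Y_1,\dots,\hat Y_{lT}\,],\qquad
\hat V:=\hat V_{(l-1)T}.
\]
Every block of $\hat\bY$, \emph{including the first}, differs from the
corresponding block of $\bY$ by at most $\eta$ times the grid size used for
that block in $\mathbf O$. Moreover, $|\hat V-V_{(l-1)T}|\le\eta$, and the
columns $v$ of $V_{(l-1)T}$ are orthonormal with $|Wv|>s$. With
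$\tau:=(s^2-1)/2$, it follows that
\begin{equation}\label{eq:exp}
\|\hat V\|\le2\sqrt m,\qquad|W\hat V|^2\ge|\hat V|^2+\tau k_{l-1}.
\end{equation}

\step{Step 6 (A self-consistent word)}
For $\xi\in\R^q$ with $\max_j|\xi_j|\le2/\eta$, let $Q(\xi)$ be the entrywise
rounding of $\xi$ on the grids used in $\mathbf O$. For all other $\xi$, let
$Q(\xi)$ be a special symbol $*$. By \eqref{eq:sizes}, the range $\cA$ of $Q$
satisfies
\[
\#\cA\le1+\big(5/(\eta\varepsilon)\big)^q=m^{o(1)}.
\]

Call an index $i$ \emph{exceptional} if some entry of $W_i\bY$ is critical, or
exceeds $1/\eta$ in absolute value, or differs from the same entry of
$W_i\hat\bY$ by more than $\sqrt\eta$ times its grid size. The choice of
$\sigma$ and $\sigma'$ bounds the number of entries of the first kind. The
columns of $\bY$ have norm at most $2$, so Markov's inequality shows that each
column has $O(\eta m)$ entries of the other two kinds. There are thus
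$O(\sqrt\eta\,m\log m)$ exceptional indices. For every other index,
$Q(W_i\hat\bY)=\mathbf O_i$. We add one more item to the data.
\begin{enumerate}
\item[(c)] The exceptional indices $i$, together with the rows $\mathbf O_i$.
\end{enumerate}

Every value of the data (a)--(c) determines $Q$ and a map on $\cA^m$, as
follows. Given a word, overwrite its exceptional letters according to (c),
replace any remaining $*$ by the zero row, and apply the reconstruction of
Step~5. This map does not depend on $W$. For the actual data, it sends the word
$\ba_i:=Q(W_i\hat\bY)$ to $(\hat\bY,\hat V)$. By \eqref{eq:exp}, the event
\eqref{eq:event} therefore occurs for this map, with $k=k_{l-1}$.

\step{Step 7 (Geometric growth)}
Apart from $\Psi$, item (a) consists of $O(\log^3m)$ numbers, each with
$m^{O(1)}$ possible values. So it has $e^{o(m)}$ possible values in all. In
(c), each entry of $\mathbf O$ has at most $m$ possible values. The logarithm
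of the number of possible values of (c) is thus $O(\sqrt\eta\,m\log^3m)=o(m)$.
Finally, $\log(3\sqrt N/\alpha_l)\le c_4\ell^2$, where $c_4$ does not depend on
$c_3$. For given $k=k_{l-1}$ and $k'=k_l-k_{l-1}$, the number of maps is
therefore at most
\[
\exp\big(c_4\ell^2k'm+o(m)\big).
\]

Let $\mathcal B$ be the union of the events of Lemma~\ref{lem:count} over all
these maps with $1\le k\le\log m$ and $c_4\ell^2k'\le c_\tau k/2$. Since
$(m+1)^{\#\cA}=e^{o(m)}$, the probability of $\mathcal B$ is at most
$\exp(-c_\tau m/2+o(m))$.

Suppose that $W\notin\mathcal B$. Then Step~6 forces
\[
k_l>\Big(1+\frac{c_\tau}{2c_4\ell^2}\Big)k_{l-1}\qquad(l=1,\dots,L).
\]
With $c_3:=8c_4/c_\tau$, this gives $k_L\ge e^{2\ell}=(\log m)^2$, which
contradicts \eqref{eq:kupper}. Hence $\|W\|\le c_0$ and \eqref{eq:bad} imply
$W\in\mathcal B$, and Theorem~\ref{thm:static} is proved. \qed

%======================================================================
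\section{Rank of Dual Solutions and Dimension of Destabilizing Nonlinearities}

\subsection{The Three Regimes}

We return to the system \eqref{eq:sys}. Let $r_m^\star$ be the least rank of a
solution $H$ of the dual LMI \eqref{eq:dual}. Let $d_m^\star$ be the least $d$
for which $\Sigma_d$ is not absolutely stable. The minimum of the empty set is
$\infty$. The main result locates both numbers.

\begin{thm}\label{thm:main}
Let $W$ be Gaussian, and fix $(A_0,B_0,C_0)$ with $A_0$ Schur stable and
$\gamma=\|G\|_\infty$. With probability tending to one as $m\to\infty$, the
following assertions hold.
\begin{enumerate}
\item[(i)] If $\gamma<1/\sqrt2$, then the primal LMI is feasible, and
$r_m^\star=d_m^\star=\infty$.
\item[(ii)] If $\gamma<1$, then
\[
\min\{r_m^\star,d_m^\star\}>\frac{\log m}{(\log\log m)^{16}} .
\]
\item[(iii)] If $\gamma>1/\sqrt2$, then
\[
\max\{r_m^\star,d_m^\star\}\le c_G\log m ,
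\]
where $c_G$ depends only on $G$. For every $d\ge c_G\log m$, some
time-invariant $\phi\in\slope_d[0,1]$ gives $\Sigma_d$ a nonzero periodic
trajectory.
\item[(iv)] If $\gamma>1$, then $d_m^\star=1$ and $r_m^\star\le2$.
\end{enumerate}
In particular, for $1/\sqrt2<\gamma<1$, both $r_m^\star$ and $d_m^\star$ are
$(\log m)^{1+o(1)}$.
\end{thm}

\begin{proof}\leavevmode
\step{Proof of (i)}
By (F3), we may assume that $\gamma$ times the numerical radius of $W$ is less
than one. Then $\Theta=G(e^{\iu\omega})W$ satisfies $\Theta+\Theta^*\prec2I$
for all $\omega$. By the Kalman-Yakubovich-Popov lemma \citep{Ra96},
\eqref{eq:primal} holds with $M=I$ and a symmetric $P$. Since $A$ is Schur
stable, $P\succ0$. The dual is therefore infeasible. We apply
\eqref{eq:primal} to each column of
$\left[\begin{smallmatrix}x(k)\\w(k)\end{smallmatrix}\right]$, sum over the
columns, and use cocoercivity. This shows that $\trace(x^TPx)$ decreases
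geometrically along every trajectory of every $\Sigma_d$.

\step{Proof of (ii)}
By the strict bounded real lemma, there are $P_0\succ0$ and $\rho\in(0,1)$ such
that
\[
(A_0\xi+B_0v)^TP_0(A_0\xi+B_0v)+(C_0\xi)^2\le\rho^2(\xi^TP_0\xi+v^2)
\qquad(\xi\in\R^n,\ v\in\R).
\]
Let $\phi_k:\R^d\to\R^d$ be any $1$-Lipschitz maps that fix the origin. For
$x\in\R^{n\times d}$ and $u\in\R^{1\times d}$, put
\[
F_k(x,u):=A_0x+B_0\phi_k(u),\qquad J_k(x,u):=C_0x,\qquad
S(x,x'):=\trace\big((x-x')^TP_0(x-x')\big).
\]
This node is $\rho$-contractive, and \eqref{eq:net} is the system
\eqref{eq:sys} with $w(k)=\phi_k(z(k))$. On the event of
Theorem~\ref{thm:smallgain}, this system is exponentially stable for all
$d\le\ell^{-16}\log m$ and all such sequences $(\phi_k)$. Constant sequences
give the bound on $d_m^\star$. Proposition~\ref{prop:rank} gives the bound on
$r_m^\star$.

\step{Proof of (iii)}
Choose a primitive $p$-th root of unity $\zeta$, with $p\ge4$, such that
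$\beta:=|G(\zeta)|>1/\sqrt2$. Put
\[
\Theta:=G(\zeta)W,\qquad\kappa:=\sqrt2\beta-1>0,\qquad
\epsilon:=\tfrac12\kappa\big(1-\cos(2\pi/p)\big),\qquad
r:=\lceil c_5\log m\rceil ,
\]
where $c_5$ is a large constant. Let the columns of
$v\in\mathbb{C}^{m\times r}$, with $v^*v=I_r$, be eigenvectors of
$(\Theta+\Theta^*)/2$ for its $r$ largest eigenvalues. Since $r=o(m)$, (F3)
shows that the real part of $\trace(v^*\Theta v)/r$ tends to $\sqrt2\beta$,
while its modulus is at most $\sqrt2\beta+o(1)$. Its imaginary part therefore
tends to zero. With $u:=(\Theta-I)v$ and $\Omega:=vu^*$, we obtain, with
probability tending to one,
\[
\trace\Omega=(\kappa+o(1))r,\qquad\|\Omega\|=O(1),\qquad\|\Omega\|_F^2=O(r).
\]

Next we spread $\Omega$ evenly over the coordinates. Let $U$ be a Haar
distributed real orthogonal matrix, independent of $W$. Each row $U_i$ is
distributed as $\xi/\|\xi\|$ for a standard normal vector $\xi$. We apply (F2)
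to the identity and to the real and imaginary parts of $\Omega$ and
$\Omega\Omega^*$. For large $c_5$ it shows that
\[
|mU_i\Omega U_i^T-\trace\Omega|\le\epsilon r/2,\qquad\|U_i\Omega\|^2=O(r/m),
\]
except with probability $O(m^{-3})$. Given $U_i$, a row $U_j$ with $j\ne i$ is
uniform on the unit sphere of the orthogonal complement of $U_i$. By
concentration on the sphere,
$|U_i\Omega U_j^T|=O\big(\|U_i\Omega\|\sqrt{(\log m)/m}\big)$, again except
with probability $O(m^{-3})$. The implied constants do not depend on $c_5$, so
$(m/r)|U_i\Omega U_j^T|\le\epsilon$ when $c_5$ is large.

The matrix $UWU^T$ has the same law as $W$, and the triple $(UWU^T,Uv,Uu)$
satisfies the same relation $u=(\Theta-I)v$. A union bound over $i,j$ thus
gives the following. With probability tending to one, there are
$v,u\in\mathbb{C}^{m\times r}$ such that
\begin{equation}\label{eq:JL}
v+u=G(\zeta)Wv,\qquad
\Big|\frac mr\,v_iu_j^*-\kappa\mathbf{1}\{i=j\}\Big|\le\epsilon
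\qquad(i,j=1,\dots,m).
\end{equation}

Identify $\mathbb{C}^r$ with $\R^{2r}$. For $\alpha=(i,k)$ with $0\le k<p$, put
$w_\alpha:=\zeta^kv_i$ and $u_\alpha:=\zeta^ku_i$. For $\alpha'=(j,k')$ we have
$\langle w_\alpha,u_{\alpha'}\rangle=\operatorname{Re}(\zeta^{k-k'}v_iu_j^*)$.
By \eqref{eq:JL},
\[
\frac mr\langle w_\alpha,u_\alpha\rangle\ge\kappa-\epsilon>0,\qquad
\frac mr\langle w_\alpha,u_{\alpha'}\rangle
\le\kappa\cos\frac{2\pi}p+\epsilon=\kappa-\epsilon\quad(\alpha\ne\alpha').
\]
Hence Lemma~\ref{lem:interp} applies with
$f_\alpha=g_\alpha=\langle w_\alpha,u_\alpha\rangle/2$. It gives one map
$\phi\in\slope_{2r}[0,1]$ with $\phi(\zeta^k(v+u))=\zeta^kv$ for all $k$. Since
$C(\zeta I-A)^{-1}B=G(\zeta)W$, the signals
\[
x(k):=\zeta^k(\zeta I-A)^{-1}Bv,\qquad z(k):=\zeta^k(v+u),\qquad
w(k):=\zeta^kv
\]
form a periodic trajectory of $\Sigma_{2r}$. It is nonzero because $v\ne0$. For
$d>2r$ we pad with zeros.

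Finally, regard $h:=\left[\begin{smallmatrix}x(0)\\w(0)\end{smallmatrix}\right]$
as a real matrix with $2r$ columns, and put $H:=hh^T$. Multiplication by
$\zeta$ is orthogonal on $\R^{2r}$, so $H$ satisfies the first equation of
\eqref{eq:dual}. The inequalities above for $k=k'=0$ give the second equation.
Thus $r_m^\star\le2r$.

\step{Proof of (iv)}
There is $\zeta_0$ with $|\zeta_0|>1$ and $|G(\zeta_0)|>1$. The function $1/G$
is not constant, so it maps a small neighborhood of $\zeta_0$ onto an open
subset of the unit disc. By (F4), we may assume that this subset contains an
eigenvalue of $W$. Then $A+BC$ has an eigenvalue outside the closed unit disc,
and $d_m^\star=1$.

By continuity, $A+tBC$ has an eigenvalue on the unit circle for some
$t\in(0,1)$. Let the two columns of $h_1$ be the real and imaginary parts of a
corresponding eigenvector. Put $z:=Ch_1$ and $h_2:=tz$. Then
$H=\left[\begin{smallmatrix}h_1\\h_2\end{smallmatrix}\right]
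\left[\begin{smallmatrix}h_1\\h_2\end{smallmatrix}\right]^T$ solves
\eqref{eq:dual} with $f_i=g_i=t(1-t)\|z_i\|^2/2$ and
$X_{ij}=-t(1-t)\|z_i-z_j\|^2/2$.
\end{proof}

\begin{rem}
For $1/\sqrt2<\gamma<1$, the scalar system $\Sigma_1$ is absolutely stable by
(ii). By (iii), no test whose conclusion is valid in all dimensions $d$ can
certify this. That includes dynamic OZF multipliers, which remain valid for
gradient nonlinearities \citep{SK00}. Assertion (iii) also shows that the
restriction on $d$ in Theorem~\ref{thm:smallgain} cannot be relaxed to
$d=O(\log m)$.
\end{rem}

\subsection{An Example}

Consider $m$ leaky integrators, each carrying a feature vector in $\R^d$:
\[
x(k+1)=(1-a)x(k)+a\,\phi(\gamma Wx(k)),\qquad x(k)\in\R^{m\times d},\quad
0<a\le1 ,
\]
with $W$ Gaussian. Here $G(\zeta)=a\gamma/(\zeta-1+a)$ has norm $\gamma$. If
$d\le(\log m)^{0.99}$, Theorem~\ref{thm:main} shows that the critical gain for
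absolute stability over $\slope_d[0,1]$ tends to $1$. If $d\ge(\log m)^{1.01}$,
it tends to $1/\sqrt2$. For $\gamma=0.9$ and large $m$, the dual LMI is feasible
with high probability, but it has no solution of rank one, or of any other
fixed rank.

%======================================================================
\section{Conclusion}

We determined, up to a power of $\log\log m$, the least rank of a dual solution
of the static OZF LMI for Gaussian networks of identical plants with
$1/\sqrt2<\gamma<1$. The same law governs the least dimension of a
destabilizing gradient nonlinearity. As the dimension passes $\log m$, the
stability threshold moves from the value given by linear feedback to the value
given by the LMI. The stability half is a small-gain theorem for identical,
strictly incrementally dissipative nodes and i.i.d.\ sub-Gaussian weights.

The results are asymptotic. The exponent $16$ has not been optimized, and the
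lower bound is not numerically informative at practical network sizes. We have
not determined whether a factor of $\log\log m$ is really present, nor what
happens at $\gamma=1/\sqrt2$ and $\gamma=1$. The upper bound for non-Gaussian
weights and the continuous-time case are also left open.

%======================================================================
\end{document}
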